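\documentclass{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{What the marks reveal in an aggregated Hawkes process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Summing $n$ independent trajectories of a marked multivariate Hawkes process gives a Hawkes process with a large baseline. In the existing likelihood theory for this sum, the marks enter only through their mean. We ask what else they reveal about the causal graph when the baseline is an unknown function of H\"older regularity $s$. If the marks have finite variance, no two smooth kernels can be told apart. If they have tail index $\gamma\in(1,2)$, the derivatives of the kernel at the origin of order $q<(2s+1)/\gamma-s-1$ can be recovered at the minimax rate $n^{(s+q+1)/(2s+1)-1/\gamma}$, and nothing beyond that order is visible. Whether a given edge can be tested depends only on the tail at its source. The largest mark of each coordinate suffices to attain the optimal rate, and leads to a sparsity test whose limit is a mixture of $\chi^2$ laws with binomial weights. For linearly parametrised models, we also show that heavy tails make the conditional likelihood ratio test valid and consistent even when the Fisher information is singular.
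\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
A multivariate Hawkes process (\textsc{mhp}) describes $K$ streams of events that excite one another, and the support of its kernel is its causal graph. Lotz~\cite{Lotz} tests for the absence of edges in this graph from $n$ short independent trajectories of a marked \textsc{mhp}. His procedure begins by summing them. The sum is again an \textsc{mhp}, with intensity
\begin{equation}\label{eq:model}
\lambda_{k,t}=n\mu_k(t)+\sum_{l=1}^K\sum_{t_i^l<t}\xi_i^l\,\varphi_{kl}(t-t_i^l),
\end{equation}
where $\xi_i^l$ is the weight carried by the mark of the event $t_i^l$. This is the large baseline regime of Chen \& Hall~\cite{ChenHall}, which also describes a single, very active record.

The marks leave almost no trace in the resulting theory. They are assumed square integrable, and the asymptotic information~\cite[eq.~(15)]{Lotz} involves only their mean. All of this information comes from the mean curve $h=\mu+\varphi\star h$. To extract $\varphi$ from it, one needs a parametric model for $\mu$ and a non-degeneracy assumption. We ask \emph{what the marks reveal about $\varphi$ that the mean curve does not}. The answer depends on their tails, and the case of infinite variance is far from exotic. In the \textsc{etas} model of seismology~\cite{Ogata} the weights are exactly Pareto, and the estimates of Helmstetter~\cite{Helmstetter} correspond to a tail index close to $5/4$.

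Nonparametric baselines have been handled in the large baseline regime by contracting the time scale of the kernel as $n$ grows (Clinet \& Potiron~\cite{CP}, Potiron \emph{et al.}~\cite{PSVY}). Summing trajectories does not produce such a contraction. Over long horizons, Mossel \& Sridhar~\cite{MS} recover the undirected graph under time-varying baselines from the jump of the kernel at zero. The use of extreme observations as natural experiments is developed by Gnecco \emph{et al.}~\cite{Gnecco} for structural equations and by Bodik \& Pasche~\cite{BP} for time series. Bodik \& Thams~\cite{BT} observe that a single extreme observation can give a consistent estimate of a treatment effect. For Hawkes processes with heavy-tailed marks, long time limit theorems are due to Talarczyk~\cite{Talarczyk}. We know of no earlier result on inference in~\eqref{eq:model} with such marks.

\subsection{Contribution and organisation of the paper}
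Let the baseline be unknown with H\"older regularity $s$. Let the kernels be unknown, smooth, and of order $t^r$ at the origin, so that $r=0$ for exponential and power-law kernels. If the marks of coordinate $l$ have tail index $\gamma_l$, we show that the edge from $l$ to $k$ can be tested consistently if and only if
\begin{equation}\label{eq:threshold}
\gamma_l<\gamma^*(s,r):=\frac{2s+1}{s+r+1}.
\end{equation}
The minimax separation rate is then $n^{1/\gamma^*(s,r)-1/\gamma_l}$, with no logarithmic factor. When all coordinates have the same index, aggregation preserves finitely many derivatives of $\varphi$ at zero and erases everything else.

The assumptions and the procedure are in section~\ref{sec:model}, and the results are in section~\ref{sec:results}. Theorem~\ref{thm:upper} gives the upper bounds and a sparsity test. Its $\bar\chi^2$ limit has explicit weights, whereas those of~\cite{Lotz} depend in general on the parameter. Theorem~\ref{thm:lower} gives the matching lower bounds. Theorem~\ref{thm:lrt} returns to the likelihood ratio statistic of~\cite{Lotz} and shows that, for linear parametrisations, heavy tails remove the need for a non-degenerate information. Section~\ref{sec:examples} contains examples.

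The proofs occupy sections~\ref{sec:prep} to~\ref{sec:lrt}, and follow this plan. The largest mark has size $n^{1/\gamma}$. In the next $\delta$ units of time it adds about $n^{1/\gamma}\delta^{r+1}$ events, to be compared with a counting noise $\sqrt{n\delta}$ and a baseline uncertainty $n\delta^{s+1}$. We measure this response with one-sided kernels, as in the change-point regression of M\"uller~\cite{Muller}. The responses to the other marks may exceed the noise, and are removed by solving a small linear system.

For the lower bound we hide a change of kernel in a random baseline. The change to be hidden depends on the data, and the data depend on the baseline. We break this circle with a multiscale spline expansion in which each coefficient is determined before its spline begins. An integration by parts in the manner of van Trees (see Gill \& Levit~\cite{GL}) then produces orthogonal terms only.

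\section{Model and assumptions}\label{sec:model}

\subsection{Setting and notation}
The time horizon is $[0,1]$. We observe the counting process $N=(N_k)$ with intensity~\eqref{eq:model}, together with its marks. The mark of each event of coordinate $l$ is drawn independently of the past as a copy of a variable $\xi^l\ge0$ with law $F_l$. In the notation of~\cite{Lotz}, $\xi=g(X)$ for a known function $g$. We write
\[
S_{l,t}=\sum_{t_i^l\le t}\xi_i^l,\qquad Z_t=S_t-\int_0^t\lambda_u\dif u,\qquad M_t=N_t-\int_0^t\lambda_u\dif u,
\]
and $(f\star\dif S)(t)=\int_{[0,t)}f(t-u)\dif S_u$, so that $\lambda=n\mu+\varphi\star\dif S$. The unit for convolution is $\Id$, and $|\cdot|$ is the Euclidean norm.

Fix $s>0$ and put $m=\lceil s\rceil$. Let $\|f\|_{C^i}=\max_{j\le i}\|f^{(j)}\|_\infty$, and let $\|f\|_{(s)}$ be the sum of $\|f\|_{C^{m-1}}$ and the H\"older seminorm of order $s-m+1$ of $f^{(m-1)}$. Fix also $L\ge1$, $R>0$ and an integer $0\le r<m$.

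\subsection{Estimation procedure and assumptions}

\begin{assumption}\label{ass:mu}
The baseline lies in the class $\cM(L)$ defined by $\mu_k\ge1/L$ and $\|\mu_k\|_{(s)}\le L$ for all $k$.
\end{assumption}

\begin{assumption}\label{ass:phi}
The kernel lies in the class $\cK_r(R)$ defined by $\varphi_{kl}\ge0$, $\|\varphi_{kl}\|_{C^{m+1}}\le R$ and $\varphi_{kl}^{(q)}(0)=0$ for all $k,l$ and $q<r$.
\end{assumption}

\begin{assumption}\label{ass:marks}
The marks are normalised by $\E\xi^l=1$, and each coordinate $l$ is of one of two types.
\begin{itemize}
\item[(i)] \emph{Heavy:} $x^{\gamma_l}\Prob(\xi^l>x)$ has a positive finite limit as $x\to\infty$, for some $\gamma_l\in(1,2)$.
\item[(ii)] \emph{Light:} $\E(\xi^l)^2<\infty$. We then set $\gamma_l=2$.
\end{itemize}
\end{assumption}

Unmarked coordinates are light. No stability condition is needed on a bounded horizon. We denote the set of heavy coordinates by $\cH$ and put
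\[
a_l=n^{1/\gamma_l},\qquad \varepsilon_{l,q}=n^{\frac{s+q+1}{2s+1}-\frac1{\gamma_l}}.
\]

The procedure uses $s$, $r$ and $\cH$, but not the tail indices, $L$ or $R$. Choose an undersmoothing factor $\omega=\omega_n\ge1$ with $\omega=n^{o(1)}$, and set
\[
\delta=n^{-1/(2s+1)}\omega^{-2},\qquad \sigma=\sqrt{n\delta},\qquad \kappa=\sigma/\omega .
\]
For $q<m$, let $\psi_q$ vanish outside $[-1,1]$, be a polynomial of degree less than $m$ on each of $[-1,0]$ and $(0,1]$, and satisfy
\begin{equation}\label{eq:psi}
\int_0^1\psi_q(x)\frac{x^i}{i!}\dif x=-\int_{-1}^0\psi_q(x)\frac{x^i}{i!}\dif x=\one_{i=q},\qquad 0\le i<m .
\end{equation}
For $s\le1$, $\psi_0$ is the sign function on $[-1,1]$. For $l\in\cH$, let $\xi_l^*$ be the largest mark of coordinate $l$ during $[\delta,1-\delta]$, and $\tau_l$ the first time at which it occurs. If there is no such event, take $\xi_l^*=1$ and $\tau_l=1/2$. Put $\psi_{l,q}(t)=\psi_q((t-\tau_l)/\delta)$.

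For an array $c=(c_{j,i})_{j\le K,\;r\le i<m}$, let $P_c(t)$ be the row vector with entries $\sum_i c_{j,i}t^i/i!$. For $l\in\cH$ and $r\le q<m$, define
\[
(Y_k)_{l,q}=\int\psi_{l,q}\dif N_k,\qquad (Ac)_{l,q}=\int\psi_{l,q}(t)\,(P_c\star\dif S)(t)\dif t .
\]
We estimate $c_k=(\varphi_{kl}^{(q)}(0))_{l,q}$ by
\begin{equation}\label{eq:ridge}
\hat c_k=(\hat c_{kl,q})_{l,q}=\operatorname*{arg\,min}_c\ \big\{|Y_k-Ac|^2+\kappa^2|c|^2\big\},
\end{equation}
and attach to $\hat c_{kl,r}$ the standard error
\[
\hat s_{kl}=\frac{1}{\xi_l^*\delta^{r+1}}\Big(\int\psi_{l,r}^2\dif N_k\Big)^{1/2}.
\]

\section{Main results}\label{sec:results}

\subsection{A sparsity test with an unknown baseline}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:mu} to~\ref{ass:marks}, the following hold uniformly over $\cM(L)\times\cK_r(R)$.
\begin{itemize}
\item[(i)] If $\omega=1$, then for all $k,l$ and $r\le q<m$,
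\[
\hat c_{kl,q}-\varphi_{kl}^{(q)}(0)=O_\Prob\Big(\varepsilon_{l,q}+\one_{q>r}\max_j\varepsilon_{j,q-1}\Big).
\]
\item[(ii)] Let $\omega\to\infty$, and let $\cJ$ be a set of $p$ pairs $(k,l)$, each with $\gamma_l<\gamma^*(s,r)$. Then $\hat s_{kl}=O_\Prob(\omega^{2r+1}\varepsilon_{l,r})$ for $(k,l)\in\cJ$, and
\[
\Big(\frac{\hat c_{kl,r}-\varphi_{kl}^{(r)}(0)}{\hat s_{kl}}\Big)_{(k,l)\in\cJ}\xrightarrow[n\to\infty]{\mathcal L}\mathcal N(0,I_p).
\]
\end{itemize}
\end{theorem}

Part (ii) immediately gives a test.

\begin{corollary}\label{cor:test}
In the setting of Theorem~\ref{thm:upper}(ii), let $W_n=\sum_{(k,l)\in\cJ}(\hat c_{kl,r}/\hat s_{kl})_+^2$. If $\varphi_{kl}=0$ for all $(k,l)\in\cJ$, then
\[
W_n\xrightarrow[n\to\infty]{\mathcal L}\sum_{i=0}^p2^{-p}\binom pi\chi^2(i).
\]
If $\varphi_{kl}^{(r)}(0)/(\omega^{2r+1}\varepsilon_{l,r})\to\infty$ for some $(k,l)\in\cJ$, then $W_n\to\infty$ in probability.
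\end{corollary}

\begin{remark}
The untested edges may be present or absent, and $\omega$ may grow arbitrarily slowly. Since $\cM(L)$ is convex and the results are uniform, the $n$ summed trajectories may also have different baselines in $\cM(L)$.
\end{remark}

\subsection{Optimality and the phase transition}
For two kernels, define the minimax risk
\[
\mathcal R_n(\varphi^0,\varphi^1)=\inf_{\phi}\Big\{\sup_{\mu\in\cM(L)}\E_{\mu,\varphi^0}[\phi]+\sup_{\mu\in\cM(L)}\E_{\mu,\varphi^1}[1-\phi]\Big\},
\]
where $\phi$ runs over all tests based on the times and marks of the aggregated process. A test that ignores the data has risk $1$.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:marks}, there are $L_0=L_0(K,R,s)$ and $C,c>0$ such that the following holds for $L\ge L_0$ and $n\ge2$. Let $\varphi^0,\varphi^1\in\cK_0(R)$, and suppose that $\gamma_l=\gamma$ whenever column $l$ of $\varphi^0$ or $\varphi^1$ is not identically zero. Then
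\[
1-\mathcal R_n(\varphi^0,\varphi^1)\le C\Big(\sum_{q<m}\big|(\varphi^1-\varphi^0)^{(q)}(0)\big|\;n^{\frac1\gamma-\frac{s+q+1}{2s+1}}+n^{-c}\Big)^{2/3}.
\]
\end{theorem}

\begin{corollary}\label{cor:phase}
Let Assumption~\ref{ass:marks} hold and $L\ge L_0$.
\begin{itemize}
\item[(i)] Consider testing $\varphi_{kl}=0$ against $\varphi_{kl}^{(r)}(0)\ge x_n$ over $\cM(L)\times\cK_r(R)$, where $0<x_n\le R$. The minimax risk tends to $0$ if $x_n/\varepsilon_{l,r}\to\infty$, and to $1$ if $x_n/\varepsilon_{l,r}\to0$. It tends to $0$ for every constant $x_n=x$ if and only if~\eqref{eq:threshold} holds.
\item[(ii)] Suppose that all coordinates have the same index $\gamma$, and put $q^*=(2s+1)/\gamma-s-1$. Fix $\varphi^0,\varphi^1\in\cK_0(R)$. Then $\mathcal R_n(\varphi^0,\varphi^1)\to0$ if their derivatives at $0$ differ at some order $q<q^*$, and $\mathcal R_n(\varphi^0,\varphi^1)\to1$ if they agree at all orders $q\le q^*$. For $q<q^*$, the minimax rate in probability for estimating $\varphi_{kl}^{(q)}(0)$ is $\varepsilon_{l,q}$.
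\item[(iii)] If all marks have finite variance, then $\mathcal R_n(\varphi^0,\varphi^1)\to1$ uniformly over $\varphi^0,\varphi^1\in\cK_0(R)$, however large $s$ is.
\end{itemize}
\end{corollary}

\begin{remark}
These lower bounds concern the aggregated record. Knowing which trajectory each event belongs to gives a richer experiment, to which they do not apply.
\end{remark}

\subsection{Asymptotics of the likelihood ratio test}
We now take a parametric baseline and fix the decay parameters, as in~\cite[section~4.1]{Lotz}.

\begin{assumption}\label{ass:param}
All coordinates are heavy with the same index $\gamma$. The kernel is $\varphi_{kl}=\alpha_{kl}\Phi_{kl}$, where each $\Phi_{kl}\ge0$ is known, is $C^\infty$, and has a non-zero Taylor series at $0$. The parameter $\theta=(\mu,\alpha)$ ranges over a convex compact subset $\Theta$ of a finite-dimensional linear space of pairs formed by a $C^\infty$ function and a matrix. On $\Theta$, we have $\mu>0$ and $\alpha\ge0$.
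\end{assumption}

Let $\cJ$ index $p$ coefficients $\alpha_{kl}$ that are linearly independent forms on this space, and let $\Theta_0\neq\emptyset$ be the subset of $\Theta$ on which they vanish. Call $\theta_0\in\Theta_0$ \emph{regular} if, near $\theta_0$, the only constraints defining $\Theta$ are $\alpha_{kl}\ge0$ for $(k,l)\in\cJ$. This is the geometry of~\cite[Theorem~1]{Lotz}. Define
\[
\mathcal L_n(\theta)=\sum_k\Big(\int_0^1\ln\lambda_k(\theta)\dif N_k-\int_0^1\lambda_k(\theta)\dif t\Big),\qquad \Lambda_n=2\Big(\max_\Theta\mathcal L_n-\max_{\Theta_0}\mathcal L_n\Big).
\]
Let $\hat\theta_n$ be a maximiser over $\Theta$, and $\hat p$ the number of its tested coefficients that are zero.

\begin{theorem}\label{thm:lrt}
Let Assumptions~\ref{ass:marks} and~\ref{ass:param} hold, and let $\theta_0\in\Theta$ be the true parameter. Whatever the rank of the asymptotic information, $\hat\theta_n-\theta_0=O_\Prob(n^{1/2-1/\gamma})$. If $\theta_0\notin\Theta_0$, then $\Lambda_n\to\infty$ in probability. If $\theta_0\in\Theta_0$ is regular, then for $0\le j\le p$,
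\[
\sup_{x\ge0}\big|\Prob(\Lambda_n>x,\ \hat p=j)-\Prob(\hat p=j)\,\Prob(\chi^2(p-j)>x)\big|\to0 .
\]
\end{theorem}

The conditional test of Susko~\cite{Susko}, used in~\cite{Lotz}, compares $\Lambda_n$ with a quantile of $\chi^2(p-\hat p)$. It is therefore asymptotically valid and consistent. In the singular directions the information is random and driven by a stable process, as for the infinite variance autoregressions of Davis, Knight \& Liu~\cite{DKL}.

\section{Examples}\label{sec:examples}

\subsection{The Poisson \emph{versus} self-exciting test}
Let $K=1$. With a Lipschitz baseline, an exponential or power-law kernel is detectable exactly when $\gamma<3/2$, in the sense of Corollary~\ref{cor:phase}(i). The rates can be slow: $\gamma=5/4$ gives $n^{-2/15}$. With $s=2$, the threshold is $5/3$ for these kernels and $5/4$ for the gamma kernel $\alpha\beta^2te^{-\beta t}$. A gradual onset is thus harder to detect.

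Now take $\varphi(t)=\alpha\beta e^{-\beta t}$, $s=2$ and $5/4<\gamma<5/3$, so that $0<q^*<1$. The product $\alpha\beta$ is estimated consistently, but two kernels with the same product are indistinguishable. In this range one can establish that the process is self-exciting, yet cannot estimate its branching ratio $\alpha$.

\subsection{The bivariate price model}
The price model of~\cite[section~4.2]{Lotz} has two equal baselines, a common cross weight, and two diagonal weights that vanish under the null. By symmetry, $h_1=h_2$ under the null. Raising both diagonal weights by $x$ and lowering the cross weight by $x$ then leaves $h$ unchanged, so the asymptotic information is singular. Suppose that the decay and the growth rate of the baseline are fixed and that the marks are heavy with a common index. Theorem~\ref{thm:lrt} shows that the conditional test is nevertheless valid and consistent.

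\section{Preparation for the proofs}\label{sec:prep}

Constants $C$ depend only on $K,s,L,R$ and the mark laws. In sections~\ref{sec:prep} and~\ref{sec:upper}, the pair $(\mu,\varphi)$ may vary with $n$ within its class, which gives the stated uniformity. We repeatedly use the formula
\begin{equation}\label{eq:conv}
(f\star g)^{(i)}=\sum_{j<i}f^{(j)}(0)\,g^{(i-1-j)}+f^{(i)}\star g .
\end{equation}
The series $\Psi=\sum_{i\ge1}\varphi^{\star i}$ converges uniformly on $[0,1]$, since its terms are bounded by $C^i/(i-1)!$. Put $h=\mu+\Psi\star\mu$. From $\Psi=\varphi+\varphi\star\Psi$ and~\eqref{eq:conv}, we get $\|\Psi\|_{C^{m+1}}\le C$ and $\|h\|_{(s)}\le C$. Also $h_k\ge1/L$.

We realise the process by Poisson embedding~\cite{BM}. Let $\Pi_k$ be independent Poisson measures on $[0,1]\times\R_+\times\R_+$ with intensities $\dif t\dif z\,F_k(\dif x)$. The events of coordinate $k$ are the atoms $(t,z,x)$ of $\Pi_k$ with $z\le\lambda_{k,t}$, and $x$ is their mark. As usual, $\E\lambda=nh$. Solving the Volterra equation $\lambda=n\mu+\varphi\star\lambda+\varphi\star\dif Z$, as in~\cite[section~5]{Lotz}, gives the pathwise identities
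\begin{equation}\label{eq:volterra}
\lambda=nh+\Psi\star\dif Z,\qquad \dif S-nh\dif t=(\Id+\Psi)\star\dif Z .
\end{equation}
For $l\in\cH$ and $b>0$, integrating the tail gives
\begin{equation}\label{eq:tails}
\Prob(\xi^l>b)\le Cb^{-\gamma_l},\qquad \E[\xi^l;\,\xi^l>b]\le Cb^{1-\gamma_l},\qquad \E[(\xi^l)^2;\,\xi^l\le b]\le Cb^{2-\gamma_l}.
\end{equation}

\begin{lemma}\label{lem:fluct}
For $l\in\cH$ and $\eta>0$, the compensated sum $Z_l^\eta$ of the marks not exceeding $\eta a_l$ satisfies $\E\|Z_l^\eta\|_\infty^2\le C\eta^{2-\gamma_l}a_l^2$. Moreover, $\E\|Z_l\|_\infty\le Ca_l$ for every $l$, and $\E\|\lambda-nh\|_\infty=o(n)$.
\end{lemma}

\begin{proof}
The first bound follows from Doob's inequality, $\E\lambda\le Cn$ and~\eqref{eq:tails}. By~\eqref{eq:tails}, the expected total variation of $Z_l-Z_l^1$ is at most $Cna_l^{1-\gamma_l}=Ca_l$. This gives the second bound for heavy $l$, and Doob's inequality gives it for light $l$. Finally, $(\Psi\star\dif Z)(t)=\Psi(0)Z_{t-}+(\Psi'\star Z)(t)$ and $\max_la_l=o(n)$.
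\end{proof}

\section{Proof of the upper bounds}\label{sec:upper}

\subsection{Technical results}
The times $\tau_l$ are not stopping times. The next lemma shows that they can nevertheless be treated as fixed in advance. Put $(G_k)_{l,q}=\int\psi_{l,q}\dif M_k$.

\begin{lemma}\label{lem:window}
The following hold, with $l$ ranging over $\cH$.
\begin{itemize}
\item[(i)] $a_l/\xi_l^*=O_\Prob(1)$.
\item[(ii)] If $w$ is Lipschitz and vanishes outside $(-1,1)$, then
\[
\int w\Big(\frac{u-\tau_l}\delta\Big)\dif Z_{j,u}=\begin{cases}w(0)\,\xi_l^*\,\one_{j=l}+o_\Prob(a_j),&j\in\cH,\\ O_\Prob(\sqrt n),&j\notin\cH.\end{cases}
\]
\item[(iii)] The vectors $\big((G_k)_{l,q}/(\sigma\sqrt{h_k(\tau_l)})\big)_q$, indexed by $(k,l)$, converge jointly in law to independent centred Gaussian vectors with covariance $(\int\psi_q\psi_{q'})_{q,q'}$. Moreover, $\sigma^{-2}\int\psi_{l,r}^2\dif N_k=h_k(\tau_l)\int\psi_r^2+o_\Prob(1)$.
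\end{itemize}
\end{lemma}

\begin{proof}
Fix $\eta>0$. Call an atom of $\Pi_l$, $l\in\cH$, \emph{large} if its mark exceeds $\eta a_l$, and call it a \emph{candidate} if in addition $z\le nh_l(t)$. The times of the candidates of coordinate $l$ form a Poisson process with rate $nh_l(t)\Prob(\xi^l>\eta a_l)$. For large $n$, this rate lies between $C^{-1}\eta^{-\gamma_l}$ and $C\eta^{-\gamma_l}$.

Let $\Omega'$ be the event that every heavy coordinate has a candidate, and that all candidate times are more than $2\delta$ away from one another and from $\{0,1\}$. Since $\delta\to0$,
\[
\lim_{\eta\to0}\liminf_{n}\Prob(\Omega')=1 .
\]
By Lemma~\ref{lem:fluct}, there is a deterministic $\rho_n\to0$ such that $\|\lambda-nh\|_\infty\le n\rho_n$ with probability tending to one. The expected number of large atoms with $|z-nh_l(t)|\le n\rho_n$ is $O(\rho_n)$. Hence the event $\Omega''$ that the large events are exactly the candidates has probability tending to one. In each claim we may therefore work on $\Omega'\cap\Omega''$, letting $n\to\infty$ and then $\eta\to0$.

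On this event $\xi_l^*>\eta a_l$, which proves (i). Also, the window $[\tau_l-\delta,\tau_l+\delta]$ contains no large event other than the one at $\tau_l$. For $j\in\cH$, the integral in (ii) is thus
\[
w(0)\xi_l^*\one_{j=l}+\int w\Big(\frac{u-\tau_l}\delta\Big)\dif Z^\eta_{j,u}-\E[\xi^j;\,\xi^j>\eta a_j]\int w\Big(\frac{u-\tau_l}\delta\Big)\lambda_{j,u}\dif u .
\]
By integration by parts, the second term is at most $2\|w'\|_\infty\|Z_j^\eta\|_\infty$ in absolute value, and $\E\|Z_j^\eta\|_\infty\le C\eta^{1-\gamma_j/2}a_j$. For fixed $\eta$, the third term is $O_\Prob(\delta a_j)$. This proves (ii) for heavy $j$. For light $j$, the same integration by parts bounds the whole integral by $2\|w'\|_\infty\|Z_j\|_\infty$.

For (iii), let $\tau_l^\circ$ be the first time of the largest candidate of coordinate $l$ on $\Omega'$, and $\tau_l^\circ=l/(K+1)$ elsewhere. For large $n$, the windows around the $\tau_l^\circ$ are disjoint, and $\tau_l^\circ=\tau_l$ on $\Omega'\cap\Omega''$. Let $\mathcal G_t$ be generated by all the large atoms and by the other atoms up to time $t$. Then $\tau_l^\circ$ is $\mathcal G_0$-measurable. The large atoms are independent of the others, so the non-large events of coordinate $k$ have $\mathcal G$-intensity $(1-O(1/n))\lambda_k$, with a deterministic factor. Their compensated counting process $\tilde M_k$ differs from $M_k$ by a process of total variation $O_\Prob(1)$. The $\mathcal G$-martingales
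\[
t\mapsto\frac1{\sigma\sqrt{h_k(\tau_l^\circ)}}\int_0^t\psi_q\Big(\frac{u-\tau_l^\circ}\delta\Big)\dif\tilde M_{k,u}
\]
have jumps $O(1/\sigma)=o(1)$. They are orthogonal for distinct pairs $(k,l)$, because either the coordinates or the windows differ. For a given pair, their predictable covariations at time $1$ converge in probability to $\int\psi_q\psi_{q'}$, by Lemma~\ref{lem:fluct} and the equicontinuity of $h$. The martingale central limit theorem~\cite[Theorem~II.5.1]{ABGK} gives the first claim. In the second claim, with $\tau_l^\circ$ in place of $\tau_l$, the compensator has the stated limit, the martingale part is $O_\Prob(1/\sigma)$, and the large events contribute $O_\Prob(\sigma^{-2})$.
\end{proof}

Let $Uc$ be the array of derivatives at $0$, of orders $r$ to $m-1$, of $P_c+P_c\star\Psi$. Its derivatives of lower order vanish. By~\eqref{eq:conv}, $(Uc)_{j,i}-c_{j,i}$ is a linear combination, with bounded coefficients, of the $c_{j',i'}$ with $i'<i$. Hence $U$ is invertible, and $U^{-1}$ has the same property. In particular, $(Uc)_{j,r}=c_{j,r}$. Define also $(Dc)_{l,q}=\xi_l^*\delta^{q+1}c_{l,q}$ for $l\in\cH$.

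\begin{lemma}\label{lem:design}
We have
\[
Y_k=Ac_k+G_k+O_\Prob(n\delta^{s+1})\qquad\text{and}\qquad A=(I+E)DU+E',
\]
where $|E|=o_\Prob(1)$ and $|E'|=O_\Prob(n\delta^{s+1}+\delta\sqrt n)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:psi}, $\psi_q$ is orthogonal to the polynomials of degree less than $m$. Hence
\begin{equation}\label{eq:bias}
\Big|\int\psi_{l,q}f\dif t\Big|\le C\|f\|_{(s)}\delta^{s+1}.
\end{equation}
Suppose that $f\in C^m$ has vanishing derivatives of all orders less than $m$ at $0$. Its extension by zero to the left then has a Lipschitz derivative of order $m-1$. Since $S$ and $Z$ have total variation $O_\Prob(n)$,
\begin{equation}\label{eq:flat}
\|f\star\dif S\|_{(s)}+\|f\star\dif Z\|_{(s)}\le\|f\|_{C^m}\,O_\Prob(n).
\end{equation}
Let $\varphi_k$ be the $k$-th row of $\varphi$. The first claim follows from~\eqref{eq:bias}, \eqref{eq:flat} and
\[
\lambda_k=P_{c_k}\star\dif S+n\mu_k+(\varphi_k-P_{c_k})\star\dif S .
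\]
For the second claim, \eqref{eq:volterra} gives
\[
P_c\star\dif S=P_{Uc}\star\dif Z+nP_c\star h+(P_c+P_c\star\Psi-P_{Uc})\star\dif Z .
\]
By~\eqref{eq:bias} and~\eqref{eq:flat}, the last two terms contribute $O_\Prob(n\delta^{s+1})|c|$ to $Ac$. The first contributes to $(Ac)_{l,q}$ the amount
\[
\sum_{j,i}(Uc)_{j,i}\,\delta^{i+1}\int w_{qi}\Big(\frac{u-\tau_l}\delta\Big)\dif Z_{j,u},\qquad w_{qi}(v)=\int_v^\infty\psi_q(x)\frac{(x-v)^i}{i!}\dif x .
\]
The function $w_{qi}$ is Lipschitz. By~\eqref{eq:psi}, it vanishes outside $(-1,1)$ and $w_{qi}(0)=\one_{i=q}$. By Lemma~\ref{lem:window}(i) and (ii), the terms with $j\in\cH$ form $(I+E)DUc$, and the others are $O_\Prob(\delta\sqrt n)|c|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
We have $n\delta^{s+1}=\kappa\omega^{-2s}$ and $\delta\sqrt n=\kappa n^{-1/(4s+2)}$. Thus $E'$ and $Y_k-Ac_k-G_k$ are $O_\Prob(\kappa)$, and they are $o_\Prob(\kappa)$ if $\omega\to\infty$. Also $G_k=O_\Prob(\sigma)$ by Lemma~\ref{lem:window}(iii). Comparing $\hat c_k$ with $c_k$ in~\eqref{eq:ridge} gives
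\begin{equation}\label{eq:basic}
|Y_k-A\hat c_k|+\kappa|\hat c_k|=O_\Prob(\sigma).
\end{equation}
Put $e=\hat c_k-c_k$. Then $Ae$ and $\kappa e$ are $O_\Prob(\sigma)$, hence so is $E'e$. Lemma~\ref{lem:design} yields
\begin{equation}\label{eq:DUe}
DUe=O_\Prob(\sigma),\qquad\text{and}\qquad Ae=DUe+o_\Prob(\sigma)\ \text{ if }\omega\to\infty .
\end{equation}
Note also that $\sigma/(a_l\delta^{q+1})=\omega^{2q+1}\varepsilon_{l,q}$.

\emph{Part (i).} Let $\omega=1$. For heavy $l$, \eqref{eq:DUe} and Lemma~\ref{lem:window}(i) give $(Ue)_{l,q}=O_\Prob(\varepsilon_{l,q})$. This also holds for light $l$, because $e=O_\Prob(1)$ and $\varepsilon_{l,q}\ge1$. The triangular form of $U^{-1}$ gives the claim, since $\varepsilon_{j,q}$ increases with $q$.

\emph{Part (ii).} For $(k,l)\in\cJ$, $\varepsilon_{l,r}$ is a negative power of $n$, so $\sigma=o_\Prob(\xi_l^*\delta^{r+1})$. Let $\iota$ denote the unit vector of index $(l,r)$, and put $d=U^{-1}\iota$. Then $|d|\le C$ and $Ad=\xi_l^*\delta^{r+1}(\iota+o_\Prob(1))$. The first-order condition for~\eqref{eq:ridge}, together with~\eqref{eq:basic}, gives
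\[
\langle Y_k-A\hat c_k,\,Ad\rangle=\kappa^2\langle\hat c_k,d\rangle=O_\Prob(\kappa\sigma).
\]
Dividing by $\xi_l^*\delta^{r+1}$ and using~\eqref{eq:basic} again, we find $(Y_k-A\hat c_k)_{l,r}=o_\Prob(\sigma)$. On the other hand, $Y_k-A\hat c_k=G_k-DUe+o_\Prob(\sigma)$ by~\eqref{eq:DUe}, and $(Ue)_{l,r}=e_{l,r}$. Therefore
\[
\xi_l^*\delta^{r+1}\big(\hat c_{kl,r}-\varphi_{kl}^{(r)}(0)\big)=(G_k)_{l,r}+o_\Prob(\sigma).
\]
Both claims now follow from Lemma~\ref{lem:window}(i) and (iii). \qed

\section{Proof of the lower bounds}\label{sec:lower}

\subsection{Technical results}
In this section, $\delta$ is the largest power of $2$ not exceeding $n^{-1/(2s+1)}$, and the mesh $\ell$ runs over $\{1/2,1/4,\dots,\delta\}$. Let $B$ be the cardinal B-spline of degree $m$, supported on $[0,m+1]$, and put $B_{\ell,j}(t)=B(t/\ell-j)$. We use three standard facts~\cite{deBoor}.
\begin{itemize}
\item Every polynomial of degree at most $m$ is a combination of the $B_{\ell,j}$, $j\in\mathbb Z$.
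\item In any combination of these splines, the coefficient of $B_{\ell,j}$ is bounded by $C$ times the supremum norm of the combination on the support of $B_{\ell,j}$.
\item $B_{2\ell,j}$ is a finite combination of the $B_{\ell,i}$ with $i\ge2j$.
\end{itemize}

\begin{lemma}[Causal expansion]\label{lem:spline}
Let $\|\Gamma\|_{C^{m+1}}\le C$, and put $g(\ell)=\sum_{q<m}|\Gamma^{(q)}(0)|\ell^q+\ell^m$. There are bounded Borel functions $b_{\ell,j}$ and $\varrho$ such that, for $t,u\in[0,1]$,
\[
\Gamma(t-u)\one_{t>u}=\sum_\ell\sum_{0<j<1/\ell}b_{\ell,j}(u)B_{\ell,j}(t)+\varrho(t,u).
\]
Here $b_{\ell,j}(u)=0$ unless $u<j\ell$, and $\varrho(t,u)=0$ unless $u<t$. Moreover,
\[
\sum_jb_{\ell,j}(u)^2\le Cg(\ell)^2,\qquad \int_0^1\varrho(t,u)^2\dif t\le C\delta g(\delta)^2 .
\]
\end{lemma}

\begin{proof}
Consider first $f(t)=(t-u)^q\one_{t>u}$ with $q\le m$. Expand the polynomial $(t-u)^q$ at mesh $\ell$, delete the terms with $j\ell\le u$, and call the result $Q_\ell$. Then $f-Q_\ell$ vanishes outside $(u,u+(m+1)\ell]$, and it is bounded by $C\ell^q$ by the second fact. The same construction at mesh $1$ gives $Q_1=0$ on $[0,1]$. Hence, on $[0,1]$,
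\[
f=\sum_\ell(Q_\ell-Q_{2\ell})+(f-Q_\delta).
\]
By the third fact, $Q_\ell-Q_{2\ell}$ is a combination of the $B_{\ell,j}$ with $j\ell>u$. It is bounded by $C\ell^q$ and supported on an interval of length $2(m+1)\ell$. It therefore has at most $C$ non-zero coefficients, each bounded by $C\ell^q$. The terms with $j\ell\ge1$ vanish on $[0,1]$. This proves the lemma for $f$, with $\ell^q$ in place of $g(\ell)$. The general case follows by linearity and Minkowski's inequality from Taylor's formula,
\[
\Gamma(t-u)\one_{t>u}=\sum_{q\le m}\Gamma^{(q)}(0)\frac{(t-u)^q}{q!}\one_{t>u}+\int_u^1\Gamma^{(m+1)}(v-u)\frac{(t-v)^m}{m!}\one_{t>v}\dif v .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $\Delta=\varphi^1-\varphi^0$ and $\varphi^\vartheta=\varphi^0+\vartheta\Delta$ for $\vartheta\in[0,1]$, and let $\Psi^\vartheta$ be the corresponding resolvent. Call a coordinate \emph{active} if its column is non-zero in $\varphi^0$ or $\varphi^1$. The kernel
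\[
\Gamma=(\Id+\Psi^\vartheta)\star\Delta\star(\Id+\Psi^\vartheta)
\]
vanishes outside the active columns. By~\eqref{eq:conv}, uniformly in $\vartheta$,
\begin{equation}\label{eq:Gamma}
\|\Gamma\|_{C^{m+1}}\le C,\qquad |\Gamma^{(q)}(0)|\le C\sum_{i\le q}|\Delta^{(i)}(0)| .
\end{equation}
Fix $\nu\in(0,s-m+1)$ so small that $c:=1-1/\gamma-\nu/(2s+1)>0$. Write $d_n$ for the quantity in parentheses in the statement, with this value of $c$.

\emph{Step 1: the prior.} We index the splines by $i=(k,\ell,j)$, where $k\le K$ and $0<j<1/\ell$. Let $\zeta=(\zeta_i)$ have density $\varpi(\zeta)=\prod_i\cos^2(\pi\zeta_i/2)$ on the cube $\{|\zeta_i|\le1\}$. Define
\[
h_k(t)=3e^{4KRt}+\sum_{\ell,j}\varsigma_\ell\,\zeta_{k,\ell,j}B_{\ell,j}(t),\qquad \varsigma_\ell=c_0\,\ell^s(\delta/\ell)^\nu,\qquad \mu^\vartheta=h-\varphi^\vartheta\star h .
\]
The random sum has $\|\cdot\|_{(s)}$-norm at most $C\sum_\ell\varsigma_\ell\ell^{-s}$, which is at most $1$ for a small enough constant $c_0>0$. Then $2e^{4KRt}\le h_k(t)\le4e^{4KRt}$, so $(\varphi^\vartheta\star h)_k(t)\le e^{4KRt}$ and $\mu_k^\vartheta\ge1$. Consequently $\mu^\vartheta\in\cM(L_0)$ for some $L_0=L_0(K,R,s)$. Given $\zeta$, the process with parameters $(\mu^\vartheta,\varphi^\vartheta)$ has mean intensity $nh$ for every $\vartheta$. The quantity $1-\mathcal R_n$ is at most the total variation distance between the mixtures over $\zeta$ at $\vartheta=0$ and $\vartheta=1$.

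\emph{Step 2: truncation.} Let $y\ge1$ and $b=yn^{1/\gamma}$. If $\gamma<2$, replace each mark above $b$ in an active coordinate $l$ by $\E[\xi^l\mid\xi^l>b]$. This preserves the mean. In the Poisson embedding, the original and modified processes coincide unless such a mark occurs, which has probability at most $Cnb^{-\gamma}\le C/y$. By~\eqref{eq:tails} and $\Prob(\xi^l>b)\ge C^{-1}b^{-\gamma}$, the modified active marks satisfy
\[
n\,\E(\xi^l)^2\le v:=Cy\,n^{2/\gamma}.
\]
If $\gamma=2$, this holds without modification. From now on we use the modified marks.

\emph{Step 3: moving the kernel into the baseline.} Fix the data, and regard
\[
\lambda=n(h-\varphi^\vartheta\star h)+\varphi^\vartheta\star\dif S,
\]
as well as $Z$ and $M$, as functions of $(\vartheta,\zeta)$. Note that $\lambda_k\ge n$. By~\eqref{eq:volterra} and $(\Id-\varphi^\vartheta)\star(\Id+\Psi^\vartheta)=\Id$,
\[
\partial_\vartheta\lambda=\Delta\star(\dif S-nh\dif t)=(\Id-\varphi^\vartheta)\star\Gamma\star\dif Z,\qquad \partial_{\zeta_i}\lambda=n\varsigma_\ell\,(\Id-\varphi^\vartheta)\star(B_{\ell,j}\,\mathbf e_k),
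\]
where $\mathbf e_k$ is the $k$-th unit vector of $\R^K$. Applying Lemma~\ref{lem:spline} to each entry of $\Gamma$ gives
\begin{equation}\label{eq:transfer}
\partial_\vartheta\lambda=\sum_i\frac{X_i}{n\varsigma_\ell}\,\partial_{\zeta_i}\lambda+\rho,
\end{equation}
with
\[
X_i=\Big(\int b_{\ell,j}(u)\dif Z_u\Big)_k,\qquad \rho=(\Id-\varphi^\vartheta)\star\int\varrho(\cdot,u)\dif Z_u .
\]
The process $\rho$ is predictable. The coefficient $X_i$ depends only on the data and on $h$ before time $j\ell$. Since $B_{\ell,j}$ vanishes before that time, \emph{$X_i$ does not depend on $\zeta_i$}.

\emph{Step 4: integration by parts.} With respect to unit Poisson processes carrying the same marks, the likelihood is
\[
\mathsf L(\vartheta,\zeta)=\exp\sum_k\Big(\int\ln\lambda_k\dif N_k-\int(\lambda_k-1)\dif t\Big).
\]
For fixed data it is smooth on a compact set of parameters, and each partial derivative has the form $\partial\mathsf L=\mathsf L\sum_k\int(\partial\lambda_k/\lambda_k)\dif M_k$. Let $f_\vartheta=\int\mathsf L\varpi\dif\zeta$ be the density of the mixture. We insert~\eqref{eq:transfer} into $\partial_\vartheta f_\vartheta$ and integrate by parts in each $\zeta_i$. Since $\varpi$ vanishes on the boundary of the cube and $\partial_{\zeta_i}X_i=0$, we obtain $\partial_\vartheta f_\vartheta=\int(V_1+V_2)\mathsf L\varpi\dif\zeta$, where
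\[
V_1=-\sum_i\frac{X_i}{n\varsigma_\ell}\,\partial_{\zeta_i}\ln\varpi,\qquad V_2=\sum_k\int\frac{\rho_k}{\lambda_k}\dif M_k .
\]
Writing $\E_\vartheta$ for the joint expectation over $\zeta$ and the data, we deduce
\begin{equation}\label{eq:L1}
\|f_1-f_0\|_{L^1}\le\sup_\vartheta\E_\vartheta|V_1+V_2| .
\end{equation}

\emph{Step 5: variance bounds.} The variable $\partial_{\zeta_i}\ln\varpi$ is a centred function of $\zeta_i$ with variance $\pi^2$. Given $\zeta$, the law of the data before $j\ell$ does not involve $\zeta_i$. Hence $\zeta_i$ is independent of the pair formed by these data and the other components of $\zeta$. For two distinct terms of $V_1$, apply this to the index with the larger starting time $j\ell$, or to either in case of a tie. It follows that the terms of $V_1$ are orthogonal.

Given $\zeta$, the active $Z_l$ are orthogonal martingales with $\E\dif\langle Z_l\rangle\le Cv\dif t$. The isometry and Lemma~\ref{lem:spline} give $\sum_{k,j}\E_\vartheta X_{k,\ell,j}^2\le Cvg(\ell)^2$. As $m-1<s-\nu<m$, summing the geometric series yields
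\[
\E_\vartheta V_1^2\le\frac{Cv}{n^2\delta^{2\nu}}\sum_\ell\frac{g(\ell)^2}{\ell^{2(s-\nu)}}\le\frac{Cv}{n^2}\Big(\sum_{q<m}|\Gamma^{(q)}(0)|\delta^{q-s}+\delta^{-\nu}\Big)^2 .
\]
Similarly, using $\lambda_k\ge n$, the boundedness of convolution by $\Id-\varphi^\vartheta$ on $L^2$, and $n\delta^{2s+1}\le1$,
\[
\E_\vartheta V_2^2\le\frac1n\E_\vartheta\int_0^1|\rho|^2\dif t\le\frac{Cv\delta}{n}g(\delta)^2\le\frac{Cv}{n^2}\big(g(\delta)\delta^{-s}\big)^2 .
\]
Since $\delta^{m-s}\le1$, this obeys the same final bound as $\E_\vartheta V_1^2$. Now $n^{1/\gamma-1}\delta^{q-s}$ is of order $n^{1/\gamma-(s+q+1)/(2s+1)}$, which decreases with $q$, and $n^{1/\gamma-1}\delta^{-\nu}$ is of order $n^{-c}$. By~\eqref{eq:Gamma} and~\eqref{eq:L1}, $\|f_1-f_0\|_{L^1}\le C\sqrt y\,d_n$. With Step~2, this gives
\[
1-\mathcal R_n(\varphi^0,\varphi^1)\le C/y+C\sqrt y\,d_n .
\]
If $d_n\le1$, take $y=d_n^{-2/3}$. Otherwise the statement is trivial. \qed

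\subsection{Proof of Corollary~\ref{cor:phase}}
For $q<m$ and $0<x\le R$, let $\varphi^{x,q}$ be the kernel whose only non-zero entry is $\varphi_{kl}(t)=xt^q/q!$. It lies in $\cK_q(R)$ and has a single non-zero column. Theorem~\ref{thm:lower} therefore gives
\begin{equation}\label{eq:twopoint}
1-\mathcal R_n(0,\varphi^{x,q})\le C(x/\varepsilon_{l,q}+n^{-c})^{2/3}.
\end{equation}

For (i), the test that rejects when $\hat c_{kl,r}>x_n/2$ gives the upper bound by Theorem~\ref{thm:upper}(i), and~\eqref{eq:twopoint} gives the lower bound. Condition~\eqref{eq:threshold} means that $\varepsilon_{l,r}\to0$. If it fails, then $\varepsilon_{l,r}\ge1$, and~\eqref{eq:twopoint} keeps the risk away from $0$ for small constant $x$.

For (ii), note that $q^*<s$. The rate $\varepsilon_{l,q}$ tends to $0$ for $q<q^*$ and to $\infty$ for $q>q^*$. With a common index and $r=0$, Theorem~\ref{thm:upper}(i) estimates $\varphi^{(q)}(0)$ at the rate $\varepsilon_{l,q}$. This gives the first assertion, and Theorem~\ref{thm:lower} gives the second. Taking $x$ to be a small multiple of $\varepsilon_{l,q}$ in~\eqref{eq:twopoint} shows that no estimator has error $o_\Prob(\varepsilon_{l,q})$ uniformly.

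Part (iii) is Theorem~\ref{thm:lower} with $\gamma=2$, where every exponent of $n$ is negative. \qed

\section{Proof of the asymptotics of the likelihood ratio}\label{sec:lrt}

\subsection{Technical results}
Write $a=n^{1/\gamma}$. All processes are taken at the true parameter $\theta_0$.

\begin{lemma}\label{lem:fclt}
The process $(Z/a,M/\sqrt n)$ converges in law, in the Skorokhod topology, to a process $(\mathsf Z,\mathsf W)$ with $2K$ independent components. Here $\mathsf Z_l$ is a non-degenerate $\gamma$-stable L\'evy process and $\mathsf W_l$ is a standard Brownian motion, both run with the clock $\int_0^th_l$.
\end{lemma}

\begin{proof}
Define $(Z^\circ,M^\circ)$ by replacing $\lambda$ with $nh$ in the Poisson embedding. By Lemma~\ref{lem:fluct}, $\E\int|\lambda-nh|=o(n)$. Doob's inequality gives $\E\|M-M^\circ\|_\infty^2=o(n)$. Splitting the marks at $a$, as in Lemma~\ref{lem:fluct}, gives $\E\|Z-Z^\circ\|_\infty=o(a)$.

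The pairs $(Z_l^\circ,M_l^\circ)$ are independent compensated compound Poisson processes run with deterministic clocks. The classical stable and Gaussian limit theorems give the limit of each component. Any joint limit of a pair is a time-changed L\'evy process with one continuous component and one component without Gaussian part, so its components are independent. The limiting pairs have no common jumps, so the convergence is joint in the Skorokhod topology.
\end{proof}

For a direction $u=(\mu^u,\alpha^u)$ in the parameter space, put $\varphi^u=(\alpha^u_{kl}\Phi_{kl})$. By~\eqref{eq:volterra},
\[
\lambda(\theta_0+u)-\lambda(\theta_0)=nx_u+ay_u^n,\qquad x_u=\mu^u+\varphi^u\star h,\qquad y_u^n=\varphi^u\star(\Id+\Psi)\star\dif Z/a .
\]
Let $P$ be the orthogonal projection onto $\{u:x_u=0\}$, which is the null space of the information matrix of~\cite{Lotz}. Put $T_n=n^{-1/2}(I-P)+(\sqrt n/a)P$. Then
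\[
\lambda(\theta_0+T_nu)-\lambda(\theta_0)=\sqrt n\,z_u^n,\qquad z_u^n=x_u+y^n_{Pu}+\frac an\,y^n_{(I-P)u}.
\]
Define $y_u$ by putting $\mathsf Z$ in place of $Z/a$, and set $z_u=x_u+y_{Pu}$. Let $\ell_n(u)=\mathcal L_n(\theta_0+T_nu)-\mathcal L_n(\theta_0)$.

\begin{lemma}\label{lem:lamn}
Uniformly on compact sets, $\nabla\ell_n(u)=\Xi_n-J_nu+o_\Prob(1)$, where $(\Xi_n,J_n)$ converges in law to a pair $(\Xi,J)$. The matrix $J$ is almost surely positive definite, and $\Xi\sim\mathcal N(0,J)$ given $J$.
\end{lemma}

\begin{proof}
Define
\[
\langle\Xi_n,u\rangle=\sum_k\int\frac{z^n_{u,k}}{\lambda_k/n}\,\frac{\dif M_k}{\sqrt n},\qquad \langle u,J_nu\rangle=\sum_k\int\frac{(z^n_{u,k})^2}{h_k}\dif t .
\]
Then $\Xi_n=\nabla\ell_n(0)$. The second derivative of $\ell_n$ at $u$ in the direction $w$ is
\[
-\sum_k\int\frac{(z^n_{w,k})^2}{(\lambda_k/n+z^n_{u,k}/\sqrt n)^2}\,\frac{\dif N_k}n .
\]
By Lemma~\ref{lem:fluct}, $\|z_u^n\|_\infty=O_\Prob(1)|u|$ and $\lambda/n\to h$ uniformly in probability. By Lenglart's inequality, the last display is therefore $-\langle w,J_nw\rangle+o_\Prob(1)$, uniformly for bounded $u$ and $w$. This proves the expansion.

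For a smooth kernel $f$, we have $(f\star\dif Z)(t)=f(0)Z_{t-}+(f'\star Z)(t)$. Hence the right-continuous version of $z_u^n$ converges to that of $z_u$, jointly with the convergence in Lemma~\ref{lem:fclt}. The martingales $M/\sqrt n$ have bounded expected quadratic variation. For such integrators, joint convergence of integrands and integrators implies joint convergence of the stochastic integrals~\cite[Theorem~2.2]{KP}. The limits are
\[
\langle\Xi,u\rangle=\sum_k\int\frac{z_{u,k}}{h_k}\dif\mathsf W_k,\qquad \langle u,Ju\rangle=\sum_k\int\frac{z_{u,k}^2}{h_k}\dif t .
\]
The conditional law of $\Xi$ follows from the independence of $\mathsf Z$ and $\mathsf W$.

Almost surely, each $\mathsf Z_l$ has a jump in $(0,1)$ at which no other component jumps. On this event, suppose that $z_u=0$ almost everywhere. Suppose further that some row $k$ of $\varphi^{Pu}$ is non-zero. Let $q$ be the lowest order at which an entry of this row has a non-zero derivative at $0$. By~\eqref{eq:conv}, the $q$-th weak derivative of $z_{u,k}$ equals $\sum_l(\varphi^{Pu}_{kl})^{(q)}(0)\,\mathsf Z_l$ plus a continuous function. It therefore has a jump, which is a contradiction. Hence $\alpha^{Pu}=0$, and then $\mu^{Pu}=x_{Pu}=0$. So $Pu=0$ and $x_u=z_u=0$, which gives $u=Pu=0$. Thus $J$ is positive definite.
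\end{proof}

\subsection{Proof of Theorem~\ref{thm:lrt}}
The function $\ell_n$ is concave on the convex set $T_n^{-1}(\Theta-\theta_0)$, and $\ell_n(0)=0$. By Lemma~\ref{lem:lamn}, with high probability it lies below any prescribed negative level on a large enough sphere. By concavity, the same holds outside that sphere. Hence $\hat u=T_n^{-1}(\hat\theta_n-\theta_0)=O_\Prob(1)$. The stated rate follows because $|T_n|=O(\sqrt n/a)$. If $\theta_0\notin\Theta_0$, the set $T_n^{-1}(\Theta_0-\theta_0)$ leaves every ball. The supremum of $\ell_n$ over it then tends to $-\infty$, so $\Lambda_n\to\infty$.

Now let $\theta_0\in\Theta_0$ be regular. The maximiser under the null is also $O_\Prob(1)$ in local coordinates. On any ball, for large $n$, the local parameter set coincides with a cone $H_n$ defined by $p$ linearly independent inequalities. The local null set is the subspace $H_n^0$ on which all of them are equalities. These cones may degenerate as $n$ grows, so we argue uniformly over cones.

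By Skorokhod's representation theorem, we may suppose that $(\Xi_n,J_n)\to(\Xi,J)$ almost surely. The vector $X=J^{-1/2}\Xi$ is standard Gaussian and independent of $J$. Put
\[
X_n=J^{-1/2}\big(\nabla\ell_n(\hat u)+J\hat u\big)=X+o_\Prob(1).
\]
Let $\pi_n$ and $\pi_n^0$ be the Euclidean projections onto $J^{1/2}H_n$ and $J^{1/2}H_n^0$. With probability tending to one, the first-order conditions at $\hat u$ say exactly that $J^{1/2}\hat u=\pi_nX_n$. The same argument applies under the null. Since projections are contractions, Lemma~\ref{lem:lamn} gives
\begin{equation}\label{eq:proj}
\Lambda_n=|\pi_nX|^2-|\pi_n^0X|^2+o_\Prob(1).
\end{equation}

The cone $J^{1/2}H_n$ has $2^p$ faces. The points that project into the relative interior of a face $F$ form a convex set, namely the sum of that relative interior and the normal cone at $F$. In fixed dimension, the Gaussian measure of the $\eta$-neighbourhood of the boundary of a convex set is at most $C\eta$, uniformly over convex sets~\cite[section~3]{BR}. Hence, with probability tending to one, $\pi_nX$ and $\pi_nX_n$ lie in the relative interior of the same face. That face has $\hat p$ active constraints.

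Finally, condition on $J$ and on the event that $\pi_nX$ lies in the relative interior of a face $F$ with $j$ active constraints. The main term of~\eqref{eq:proj} is then the squared norm of the component of $X$ in the orthogonal complement of $J^{1/2}H_n^0$ within the span of $F$. This space has dimension $p-j$. The conditioning restricts only the direction of that component, and the independent component of $X$ orthogonal to $F$. The squared norm is therefore $\chi^2(p-j)$, as in~\cite{Susko}. For $j<p$, the claim follows from the uniform continuity of the $\chi^2(p-j)$ distribution function. For $j=p$, we have $\hat\theta_n\in\Theta_0$ and $\Lambda_n=0$. \qed

\end{document}
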